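# Searching Shift Mappings: Second-Order Sample Reuse Across Regular Visibility Edges

Claude

*Autonomous unpublished manuscript*

| Setting and expected cost | Ordinary shifts | Searching shift | Black-box limit |
|---|---|---|---|
| One shift, $O(1)$ evaluations | $\Omega(\delta)$ | $O(\delta^2\log\frac1\delta)$ | $\Omega(\delta^2\log\frac1\delta)$ if unbiased |
| $N$ pixels, $O(\log^2N)$ each | $\tilde\Omega(N^{-1/2})$ | $O(N^{-1}\log^3N)$ | $\tilde\Omega(N^{-1})$ |
| Animation, $O(\log\frac1\delta)$ per frame | $\Omega(\delta^{1/2})$ | $O(\delta)$ | $\tilde\Omega(\delta)$ |

Table 1. *Worst-case mean squared error for regular integrands (Definition 5.1), where $\delta$ is the relative displacement of an edge. Tildes hide logarithms. The second column concerns the classes of methods specified in Theorems 2 and 5.*

ReSTIR reuses a path in another pixel or frame by applying a shift mapping. If a visibility edge moves by $\delta$ and the shift does not follow it, reuse adds variance of order $\delta$. A smooth change of the same size adds only $\delta^2$.

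We show how to avoid this loss using only point evaluations of the integrand. Our *searching shift* locates moving edges by binary search. It gives exactly unbiased, non-negative contribution weights for all bounded, non-negative scalar integrands on bounded domains. Under a regularity condition, which holds for moving Lipschitz boundaries and a search step matched to their displacement, its variance is $O(\delta^2\log(1/\delta))$ at constant expected cost. This is the optimal worst-case order for unbiased black-box methods.

Under the same condition, ReSTIR with one reservoir per pixel reaches average variance $\tilde O(1/N)$ on an $N$-pixel image. With one mutation per frame, it maintains variance $O(\delta)$ throughout an animation. Both rates are worst-case optimal up to logarithms, even among biased algorithms. The image upper bound also covers a class of multi-bounce polygonal scenes in which gaps open and close. Our results are theoretical; we report no implementation.

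CCS Concepts: • **Computing methodologies** → **Rendering**.

## 1 INTRODUCTION

A real-time renderer can afford few new paths, so its quality depends on how many it can borrow. ReSTIR [Bitterli et al. 2020] borrows from other pixels and earlier frames. The generalized resampled importance sampling (GRIS) theory of Lin et al. [2022] explains how to do so without bias, and relates the error to the variance of the summed resampling weights.

That theory leaves open how small this variance can be made at a given cost. Repeated reuse makes the nominal sample count grow exponentially, but every imperfect shift adds noise of its own.

Visibility is a basic source of such noise. A reconnected path may become blocked and lose its whole contribution. Elsewhere paths become unblocked, and only the receiving pixel's own *canonical* sample accounts for them. These rare, large changes limit the effective sample count, which we measure by the reciprocal of the variance.

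We replace them by frequent, small changes. A typical sample searches for a point whose visibility has changed and receives a small correction. A blocked sample is moved back into the visible region. One random experiment links the two operations and makes their expectations balance exactly.

Specifically, we:

- Construct a shift that is unbiased without geometric assumptions, even for correlated inputs (Theorem 1).
- Determine the optimal variance of a single shift for regular integrands, from constant up to logarithmic cost (Theorem 2).
- Give the pixels of a regular or tame image the accuracy of $N$ samples each, on average and up to logarithms (Theorem 3).
- Maintain an effective history of order $1/\delta$ frames in a regular animation (Theorem 4).
- Show that broad classes of ordinary ReSTIR reach only the square roots of these counts, and that the new counts are nearly optimal in the worst case (Theorems 5 and 6).

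### 1.1 Paper Roadmap

Section 2 discusses earlier work and Section 3 restates GRIS in the form we need. Section 4 constructs the shift, and Section 5 analyzes its variance. Section 6 applies it to images and animations, and Section 7 gives lower bounds for both. The appendices contain the remaining proofs. Starred sections (⋆) are not needed to implement the method.

## 2 BACKGROUND

### 2.1 Resampling Algorithms

*Shift mappings.* Shifts originate in gradient-domain rendering [Lehtinen et al. 2013; Kettunen et al. 2015]. Those used by Lin et al. [2022] reconnect paths or replay their random numbers, and neither tracks occlusion boundaries. Jin et al. [2026] reuse occluder points for shadows and ambient occlusion, using explicit scene geometry.

*Extensions of ReSTIR.* Sawhney et al. [2024] add Markov chain mutations, which we use in Section 6.3. Hedstrom et al. [2026] estimate multiple importance sampling (MIS) weights stochastically to reuse from large neighborhoods. Neither changes what happens to a sample when its shift is blocked.

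*Related estimators.* Linked importance sampling [Neal 2005] is unbiased between distributions with different supports, and works through their overlap. Gokhale et al. [2026] track changing integrals by evaluating consecutive integrands at common points. Our spatial reuse pattern is the butterfly network of Heine et al. [2014]. Balancing its levels follows the idea of multilevel parametric integration [Heinrich 2001].

### 2.2 Sampling Discontinuities

Differentiable renderers sample edges explicitly [Li et al. 2018], construct warps that follow them [Bangaru et al. 2020], or project ordinary samples onto them [Zhang et al. 2023]. Closest to our search, Belhe et al. [2025] locate shader discontinuities by bisecting random segments. These methods estimate derivatives. Resampling needs an exact, non-negative weight after a finite displacement.

We also borrow doubling search [Bentley and Yao 1976], sampling under a graph [Neal 2003], and the estimation of reciprocal probabilities by repeated trials [Booth 2007; Zeltner et al. 2020]. To our knowledge, the shift built from these ingredients and the bounds for it are new.

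## 3 GENERALIZED RIS REVIEW

We consider bounded measurable integrands $f\ge0$ on a bounded Euclidean domain, with target function $\hat p=f$. We assume a base shift has put them in common coordinates, such as random numbers for replay or vertex positions for reconnection. The *ordinary shift* is then the identity.

### 3.1 Weighted Samples

**Definition 3.1.** A *weighted sample* for a set $A\subset\mathbb R^n$ is a random pair $(X,S)$ with $S\ge0$ such that, for all bounded measurable $\psi$,

$$\mathbb E[S\psi(X)]=\int_A\psi(x)\,dx.$$

We represent $f$ by the region $A=\{(y,u):0<u<f(y)\}$ under its graph. Suppose $Y$ covers the support of $f$ and has an unbiased contribution weight $W\ge0$ [Lin et al. 2022, Definition 4.1]. Drawing $U$ uniformly in $(0,f(Y))$ gives the weighted sample $X=(Y,U)$, $S=f(Y)W$. Conversely, a weighted sample gives the unbiased contribution weight $S/f(Y)$. Thus $S$ is the usual estimate of $|A|=\int f$. For indicator integrands we omit the height coordinate.

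All sets lie in a box $\Omega$ of volume $C$. A *fresh sample* has $X$ uniform in $\Omega$ and $S=C\mathbf 1_A(X)$. A *test* determines whether a point belongs to each of the two sets being compared, and costs at most two integrand evaluations. Samples with $S=0$ need no processing.

Write $[x]$ for the unit point mass at $x$. Let $\mu$ be a random finite sum of non-negative point masses with $\mathbb E\mu(\psi)=\int_B\psi$. *Resampling* sets $S=\mu(1)$ and draws $X$ from $\mu/S$. The result is a weighted sample for $B$, because

$$\mathbb E[S\psi(X)\mid\mu]=\mu(\psi).\tag{1}$$

### 3.2 Why Search?

Take $A=[0,1]$, $B=[0,1-\delta]$, and a perfect input: $X$ uniform in $A$ and $S=1$. The ordinary shift returns $\mathbf 1_B(X)$, with variance $\delta(1-\delta)$. To do substantially better, samples far from the edge must learn that it moved. Random evaluations take about $1/\delta$ attempts to notice this, while binary search takes about $\log(1/\delta)$.

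## 4 SEARCHING SHIFTS

### 4.1 Overview

We transfer a sample from $A$ to $B$. Call $I=A\cap B$ the *core* and $D=A\triangle B$ the *sliver*. Searches map many core points to each sliver point, so each hit deserves a small weight. We estimate that weight by guessing starting points and checking whether their searches return to the hit.

The parameters are a range $K=2^k$ with $k\ge1$, a trial limit $m\in\{1,\dots,K\}$, and a distribution $\nu$ of steps $v\in\mathbb R^n$. All random choices below are independent.

### 4.2 Searches and Probes

*Search.* Given $x\in I$ and $v$, test $x+v,x+2v,x+4v,\dots,x+Kv$ until a point lies outside $I$. Bisect the integers between that multiple of $v$ and the preceding one (zero if there is none). Keep the lower endpoint in $I$ and the upper endpoint outside. When they are adjacent, return the upper integer $J(x,v)$.

If $x\notin I$, or no outside point is found, $J$ is undefined. A search costs $O(k)$ tests.

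*Trial.* At $z\in D$, draw $v\sim\nu$ and a uniform $j\in\{1,\dots,K\}$, and set $Y=z-jv$. The trial succeeds if $J(Y,v)=j$. Denote its success probability by $p(z)$.

*Probe.* Repeat trials at $z$ until one succeeds or $m$ have been made. Let $G$ be the number made. A successful probe returns the starting point $y\in I$ of its last trial.

### 4.3 Unbiased Shifting

The searching shift sends $x\in A$ to a random measure $\mathcal T(x)$ on $B$.

1. **If $x\in I$,** then with probability $m/K$ draw $v\sim\nu$ and search. If the search ends at $z=x+J(x,v)v\in D$, probe at $z$, set $\omega=G/m$, and return
$$\boxed{\mathcal T(x)=\begin{cases}[x]+\omega[z],&z\in B\setminus A,\\(1-\omega)[x],&z\in A\setminus B.\end{cases}}$$
In all other cases set $\omega=0$ and return $[x]$.
2. **If $x\in A\setminus B$,** probe at $x$. Return $[y]$ on success and zero on failure.

A canonical sample supplies what the searches miss. For $x\in B$, set $\chi(x)=1$ if $x\notin A$ and a probe at $x$ fails, and $\chi(x)=0$ otherwise.

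Let $\rho(x)\in[0,2]$ be the total mass of $\mathcal T(x)$. We measure the noise of the shift by its *mismatch*

$$\mathcal E=\int_A\mathbb E(\rho(x)-1)^2\,dx+\int_B\mathbb E\chi(x)\,dx.$$

Without searches or trials, this would equal $|D|$.

**Theorem 1.** *For all measurable $A,B\subset\Omega$, all parameters, and all bounded measurable $\psi$,*

$$\int_A\mathbb E[\mathcal T(x)(\psi)]\,dx+\int_B\mathbb E[\chi(x)]\psi(x)\,dx=\int_B\psi,\tag{2}$$

$$\boxed{\mathcal E\le\int_D\min\Big(1,\frac{2}{m\,p(z)}\Big)dz.}\tag{3}$$

*The expected numbers of searches made by $\mathcal T$ and $\chi$, integrated over $A$ and $B$ respectively, sum to at most*

$$\frac mK|A|+2m|D|.\tag{4}$$

*Proof.* Fix $v$, split $I$ according to the value $j$ of $J(x,v)$, and substitute $z=x+jv$. Each substitution has Jacobian one. Summing over $j$ and averaging over $v$ gives, for bounded $\Psi$,

$$\int_I\mathbb E[\Psi(x,x+Jv);\,x+Jv\in D]\,dx=K\int_D\mathbb E[\Psi(Y,z);\,\text{trial succeeds}]\,dz.\tag{5}$$

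A probe makes its $i$th trial with probability $(1-p)^{i-1}$, and these probabilities sum to $\mathbb EG$. Hence

$$\mathbb E[\Psi(y,z);\,\text{probe succeeds}]=\mathbb EG\cdot\mathbb E[\Psi(Y,z);\,\text{trial succeeds}].$$

Step 1 searches with probability $m/K$ and uses the weight $G/m$. Equation 5 therefore yields

$$\int_I\mathbb E[\omega\,\Psi(x,z)]\,dx=\int_D\mathbb E[\Psi(y,z);\,\text{probe succeeds}]\,dz.$$

With $\Psi(x,z)=\psi(x)\mathbf 1_{A\setminus B}(z)$, this says that the mass removed in step 1 equals the mass returned in step 2. The core thus contributes $\int_I\psi$. With $\Psi(x,z)=\psi(z)\mathbf 1_{B\setminus A}(z)$, it says that the new point masses have mean density $1-(1-p)^m$. The term $\chi$ supplies the remaining $(1-p)^m$. This proves Equation 2.

By Equation 5, the searches in step 1 hit $D$ with density $mp$. Consequently

$$\mathcal E=\int_D\Big(\frac pm\mathbb EG^2+(1-p)^m\Big)dz.$$

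The integrand is at most $p\,\mathbb EG+(1-p)^m=1$. For $p>0$, write $G=\min(\Gamma,m)$ with $\Gamma$ geometric. Since $\Gamma^2-G^2\ge2m(\Gamma-m)_+$,

$$\mathbb EG^2\le\frac2{p^2}-\frac{2m(1-p)^m}{p},$$

which proves Equation 3.

Finally, the initial searches contribute $m|I|/K$ to the cost. The probes that follow them contribute $\int_Dmp\,\mathbb EG\le m|D|$. Probes started by samples in $D$ contribute at most $m|D|$. □

### 4.4 Merging Reservoirs

Let $(X_0,S_0)$ be a canonical sample, that is, a weighted sample for $B$. Let $(X_j,S_j)$ be weighted samples for sets $A_j$. For constants $\lambda_0,\lambda_1,\ldots\ge0$ summing to one, a *merge* resamples from

$$\mu=\Big(\lambda_0+\sum_{j\ge1}\lambda_j\chi_j(X_0)\Big)S_0[X_0]+\sum_{j\ge1}\lambda_jS_j\mathcal T_j(X_j).\tag{6}$$

By Equation 2, the output is a weighted sample for $B$, however the inputs are correlated.

## 5 VARIANCE ANALYSIS ⋆

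### 5.1 Regular Pairs ⋆

Searches work well when there is room on both sides of an edge. For $z\in D$, define the *clearance* $c(z,v)$ as the largest integer $c\in\{0,\dots,K\}$ such that

$$z-iv\in I\quad\text{and}\quad z+iv\notin I\qquad(1\le i\le c).$$

**Definition 5.1.** A pair $A,B$ is *$(\delta,\kappa)$-regular* for the step distribution $\nu$ if, with $K=1/\delta$, every $z\in D$ satisfies $\mathbb E_v\,c(z,v)\ge\kappa K$.

Throughout, $1/\delta$ is a power of two, and the algorithm is given $\nu$, $\delta$ and $\kappa$.

*Lipschitz boundaries.* A bounded Lipschitz domain $A$ has constants $r,\theta>0$ with the following property. Each $b\in\partial A$ has a unit vector $e$ such that, for $0<t\le r$, the balls of radius $\theta t$ about $b-te$ and $b+te$ lie inside and outside $A$, respectively.

Suppose $D$ lies within distance $\eta$ of $\partial A$, and take $v$ uniform on the sphere of radius $h=8\eta/\theta$. Let $b$ be nearest to $z\in D$. If $|v-he|\le\theta h/2$, the points $z\mp iv$ lie deeper than $\eta$ in the corresponding balls for $1\le i\le r/h$. Thus $c(z,v)\ge\min(K,\lfloor r/h\rfloor)$ with probability bounded below. For small $\delta$, displacements $\eta=O(\delta)$ therefore give regular pairs with $\kappa$ independent of $\delta$.

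**Lemma 5.2.** *Always $Kp(z)\ge\mathbb E_v\,c(z,v)$. For a $(\delta,\kappa)$-regular pair,*

$$|D|\le\frac{\delta|A|}{\kappa},\qquad\mathcal E\le\frac{2\delta|A|}{m\kappa^2}.$$

*If also $m=K$, then $\mathbb E(\rho(x)-1)^2$ and $\mathbb E\chi(x)$ are at most $2\delta^2/\kappa^2$ at every point.*

*Proof.* Let $j\le c(z,v)$. The first power of two that is at least $j$ is at most $\min(2j-1,K)$. The search from $z-jv$ therefore tests only points $z+iv$ with $-j\le i<j$. These lie in $I$ exactly when $i<0$, so the search returns $j$.

For a regular pair, it follows that $p\ge\kappa$. Equation 5 with $\Psi=1$ gives $K\kappa|D|\le|A|$, and Equation 3 then bounds $\mathcal E$. The pointwise bounds follow from $\mathbb EG^2\le2/\kappa^2$ and $(1-\kappa)^K\le2/(\kappa K)^2$. □

### 5.2 The Optimal Shift ⋆

To isolate the shift, give an algorithm a perfect input: $X$ uniform in $A$ and $S=|A|>0$. It may test any points it likes, and must estimate $|B|$ without bias.

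**Theorem 2.** *Let $k=\log_2(1/\delta)$ and $1\le q\le k/8$.*

*(a) On $(\delta,\kappa)$-regular pairs, the searching shift uses $O(q)$ expected tests and returns a weighted sample for $B$ with variance*

$$\boxed{O\big(\delta^2\log(1/\delta)/q\big).}$$

*The constants depend only on $C$ and $\kappa$.*

*(b) For $C=2$ and $\kappa=1/4$, every algorithm that is unbiased and uses at most $q$ expected tests on all regular pairs has worst-case variance at least $\delta^2k/(64q)$.*

*(c) If that algorithm chooses its test points without seeing earlier answers, its worst-case variance is at least $\delta/(32q)$.*

Part (c) includes a GRIS step whose shifts are fixed independently of where the edges lie.

*Proof.* For (a), merge with a fresh canonical sample, using $\lambda_0=0$, $\lambda_1=1$ and $m=\lceil qK/k\rceil$. The two terms of Equation 6 are independent, so the variance is at most $C\mathcal E\le2C^2\delta^2k/(q\kappa^2)$. Both input positions have density at most $1/|A|$. Equation 4 and Lemma 5.2 bound the expected number of searches by $(m/K)(1+2/\kappa)=O(q/k)$.

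For (b), draw $a$ uniformly from $[0,1]$. Let $A=[a,a+1]$, and let $B$ be either $A$ or $[a,a+1-\delta]$. Steps $\pm\delta$ make both pairs regular. Run the algorithm on both with the same input and randomness, obtaining $U_0$ and $U_1$.

The outputs agree unless the run with $B=A$ tests a point of $(a+1-\delta,a+1]$. Call this event $H$ and its probability $\pi$. If $V$ is the worst-case variance, centering the outputs and applying Cauchy–Schwarz gives

$$\delta=\mathbb E[(U_0-U_1)\mathbf 1_H]\le2\sqrt{\pi V}+\delta\pi.$$

Thus $V\ge\delta^2/(16\pi)$ whenever $\pi\le1/2$.

The pair $(a,X)$ has density at most one on $[0,1]\times[0,2]$. Fix $X$ and the randomness. When $B=A$, each answer is one bit, so the first $j$ tests lie among fewer than $2^j$ points that do not depend on $a$. Each point lies in the sliver for a set of $a$ of length at most $\delta$. By Markov's inequality, more than $j$ tests occur with probability at most $q/j$. With $j=\lceil k/2\rceil$ and $k\ge8$,

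$$\pi\le2^{j+1}\delta+q/j\le4q/k\le1/2.$$

This proves (b). In (c), $X$ and the randomness determine all test points, and the same integration gives $\pi\le2q\delta\le1/2$. □

## 6 AMORTIZATION OVER IMAGES AND ANIMATIONS

### 6.1 Spatial Reuse

Let $N=4^L$, and give each pixel $s\in2^{-L}\{0,\dots,2^L-1\}^2$ a set $A_s$.

1. *(Initial candidates)* Draw one fresh sample per pixel.
2. *(Spatial reuse)* For $\ell=1,\dots,L$, each pixel merges its reservoir with those of the three pixels whose coordinates differ from its own only in the $\ell$th binary digit. It uses the previous pass's reservoirs, $\lambda_j=1/4$, and $m=K=2^\ell$.

Distant pixels are merged first, so that later passes average away the noise of the longest shifts.

We call an image *regular* if, for every $\ell\ge\ell_0$, the pairs merged in pass $\ell$ are $(2^{-\ell},\kappa)$-regular for that pass's step distribution. Regularity fails where a gap between occluders closes. The following class permits this.

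**Definition 6.1.** A family $(A_s)_{s\in[0,1]^2}$, staying a positive distance from $\partial\Omega$, is *tame* if membership of $z$ in $A_s$ is a fixed Boolean function of finitely many conditions $\phi_i(s,z)>0$. The $\phi_i$ must be $C^1$ near $[0,1]^2\times\Omega$, and each $\phi_i$ that depends on $s$ must satisfy:

1. $\nabla_z\phi_i\ne0$ wherever $\phi_i=0$.
2. For all $j\ne i$ and $0<\alpha\le\beta\le1/2$,
$$\operatorname{vol}\{(s,z):|\phi_i|\le\alpha,\ |\phi_j|\le\beta\}=O(\alpha\beta\log(1/\beta)).$$

The second condition holds when the zero sets meet pairwise transversally in $(s,z)$. Proposition A.2 verifies tameness for paths of any fixed length between facing rectangles, with triangle occluders.

**Theorem 3.** *For any sets $A_s$, every output is a weighted sample for its pixel. Let $\sigma_\ell^2$ be the pixel-averaged variance after pass $\ell$, and $\mathcal E_\ell$ the average mismatch in that pass. Then*

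$$\sigma_L\le2^{-L}\Big(C+\sqrt{CL}\sum_{\ell=1}^L2^\ell\sqrt{\mathcal E_\ell}\Big).\tag{7}$$

*In particular,*

$$\boxed{\sigma_L^2=O\Big(\frac{\log^3N}{N}\Big)\ \text{if regular},\qquad\sigma_L^2=O\Big(\frac{\log^5N}{N}\Big)\ \text{if tame}.}$$

*The first constant depends only on $C,\kappa,\ell_0$. The second depends on the family and uses the steps of Lemma A.1. In both cases, if $|A_s|$ is bounded below by a positive constant, the expected total cost is $O(N\log^2N)$ tests.*

*Proof.* Unbiasedness follows from Section 4.4. After pass $\ell$, a reservoir depends only on random choices at pixels sharing its digits after the $\ell$th. The four inputs to each merge are therefore independent.

We first show that, after pass $\ell$, every reservoir satisfies

$$\mathbb E[S^2\psi(X)]\le Q\int_{A_s}\psi\qquad(\psi\ge0)\tag{8}$$

with $Q=(\ell+1)C$. Fresh samples satisfy it with $Q=C$. Suppose the inputs satisfy it with some $Q$, and split Equation 6 by input as $\mu=\sum_j\mu_j$. Equation 1 and independence give

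$$\mathbb E[S^2\psi(X)]=\sum_j\mathbb E[\mu_j(1)\mu_j(\psi)]+\sum_{i\ne j}\mathbb E\mu_i(1)\,\mathbb E\mu_j(\psi).$$

Each $\mu_j$ is $S_j$ times a random measure of mass at most one whose law depends only on $X_j$. The first sum is thus at most $Q\sum_j\mathbb E\mu_j(\psi)=Q\int_{A_s}\psi$. The second is at most $|A_s|\int_{A_s}\psi$. This completes the induction.

The output of a merge has weight

$$S=\frac14\sum_{j=0}^3S_j+\frac14\sum_{j=1}^3\big(S_j(\rho_j-1)+S_0\chi_j\big).$$

By Equation 8 and independence, each summand of the second sum has variance at most $CL$ times its pair's mismatch. The triangle inequality in $L^2$, taken over pixels and randomness, gives

$$\sigma_\ell\le\tfrac12\sigma_{\ell-1}+\sqrt{CL\,\mathcal E_\ell}.$$

Iterating from $\sigma_0\le C$ proves Equation 7. Lemma 5.2 gives $\mathcal E_\ell=O(4^{-\ell})$ for regular images, using $\mathcal E_\ell\le C$ before pass $\ell_0$. Lemma A.1 gives $O(\ell^24^{-\ell})$ for tame families. In both cases the average sliver volume is $O(2^{-\ell})$.

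For the cost, let $a(x)\le K+1$ be the expected number of searches made by one call to $\mathcal T$ or $\chi$ at $x$. For an input sample for $A$, split on the event $S<|A|/2$ and apply Chebyshev's inequality:

$$\mathbb E[a(X);S>0]\le\frac2{|A|}\int_Aa+\frac{4(K+1)\operatorname{Var}S}{|A|^2}.$$

The first term averages to $O(1)$ by Equation 4. Applying our variance argument to the first $\ell$ passes gives $\sigma_{\ell-1}^2=O(\ell^54^{-\ell})$, so the second does too. Pass $\ell$ therefore costs $O(\ell N)$ tests. □

### 6.2 Temporal Reuse

Consider one pixel with a fixed sequence of sets $A_0,A_1,\ldots$. Initialize its reservoir by resampling from $1/\delta$ equally weighted fresh samples. In frame $t$:

1. *(Temporal reuse)* Merge with a fresh canonical sample, using $m=K=1/\delta$, $\lambda_0=16\delta/\kappa$ and $\lambda_1=1-\lambda_0$.
2. *(Mutation)* Draw a uniform point of $\Omega$. If it lies in $A_t$, replace $X$ by it and keep $S$.

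The first step corresponds to an M-cap of order $1/\delta$. The second is an independence Metropolis step. It leaves the uniform measure on $A_t$ invariant, and so preserves Definition 3.1.

**Theorem 4.** *Suppose $1\le|A_t|\le2$, all consecutive pairs are $(\delta,\kappa)$-regular, and $200C\delta\le\kappa$. Then every frame is unbiased and*

$$\boxed{\sup_t\operatorname{Var}S_t\le200\,C\delta/\kappa.}$$

*Each frame after initialization costs $O(\kappa^{-1}\log(1/\delta))$ expected tests of the current and previous frames.*

### 6.3 Stability of Temporal Reuse ⋆

*Proof of Theorem 4.* A probe makes at most $1/\kappa$ trials in expectation, which gives the cost. To bound the variance, we also track the dependence between weight and position:

$$V=\operatorname{Var}S,\qquad R=\sup_{|\psi|\le1}|\operatorname{Cov}(S,S\psi(X))|.$$

Put $\varepsilon=2\delta/\kappa$ and $\bar V=100C\varepsilon\le1$, so $\lambda_0=8\varepsilon$. We prove $V\le\bar V$ and $R\le2\bar V$ by induction. Initially $V\le R\le2C\delta$. The induction hypothesis implies $\mathbb ES^2\le5$.

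Lemma 5.2 gives $\mathbb E(\rho-1)^2\le\varepsilon^2$ and $\mathbb E\chi\le\varepsilon^2$ pointwise. Writing $S\rho=S+S(\rho-1)$, we obtain, for $|\psi|\le1$,

$$\operatorname{Var}(S\rho)\le V+2\varepsilon R+5\varepsilon^2,$$

$$|\operatorname{Cov}(S\rho,S\mathcal T(X)(\psi))|\le(1+\varepsilon)R+10\varepsilon.$$

The last term uses Cauchy–Schwarz and $\rho\le2$.

The fresh term in Equation 6 is independent of the reused term. Its mass has second moment at most $2C|A_t|(\lambda_0^2+\varepsilon^2)\le260C\varepsilon^2$. By Equation 1, the values after merging satisfy

$$V'\le(1-8\varepsilon)\bar V+4\varepsilon\bar V+265C\varepsilon^2\le\bar V,$$

$$R'\le2\bar V+10\varepsilon+260C\varepsilon^2\le2\bar V+13\varepsilon.$$

The mutation leaves $V'$ unchanged. With probability $\gamma=|A_t|/C\ge1/C$, independently of the reservoir, it replaces $X$ by a point independent of $S$. The final value of $R$ is therefore at most

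$$(1-\gamma)R'+\gamma V'\le2\bar V-\gamma\bar V+13\varepsilon\le2\bar V.\qquad\square$$

## 7 LIMITS OF SAMPLE REUSE ⋆

### 7.1 Ordinary Shifts ⋆

An *ordinary chain* is a finite acyclic network of GRIS steps with identity shifts, targets $\hat p=f$, independent fresh samples, and independent random numbers for selection. Its wiring and non-negative MIS weight functions are arbitrary but fixed in advance. The inputs to a step may be correlated.

**Theorem 5.**

*(a) Let $A_s=s/2+[0,1]^2$ and $\Omega=[0,2]^2$. Consider an ordinary chain whose reservoirs satisfy Equation 8 with some $Q\ge4$. If a pixel takes in at most $q$ fresh samples and other pixels' reservoirs in total, its variance is at least*

$$\frac1{2Qq^2\sqrt N}.$$

*(b) Let $A_t=[t\delta,1+t\delta]$ and $\Omega=[0,2]$, with $\delta\le1/64$. Consider temporal ReSTIR with the identity shift, one fresh sample per frame, and generalized Talbot MIS with any predetermined confidence weights. With or without our mutation, its variance in frame $1/\delta$ is $\Omega(\sqrt\delta)$.*

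*Proof.* Appendix B. □

Equation 8 holds if no estimate exceeds $Q$. By the calculation in Theorem 3, it also holds with $Q=4+\ell$ for $\ell$ passes with independent inputs. Table 1 refers to polylogarithmic $Q$.

Both scenes are regular. The first has $\kappa=1/8$ with steps $2^{-\ell-1}(\pm1,\pm1)$, and the second has $\kappa=1/4$ with steps $\pm\delta$. In each, the step pointing away from the center of the core has clearance at least $K-1$. Searching thus squares the attainable effective sample count on these scenes, up to logarithms.

### 7.2 Arbitrary Algorithms ⋆

**Theorem 6.** *Let $q\ge1$, $C=3$ and $\kappa=1/4$. Allow algorithms that access the sets only through tests, with any bias and unlimited memory.*

*(a) With $qN$ expected tests, the worst-case average squared error on regular images is $\Omega(1/(qN))$.*

*(b) With $q/\delta$ expected tests of any frames, the worst-case squared error in frame $1/\delta$ of a regular animation with $1\le|A_t|\le2$ is $\Omega(\delta/q)$.*

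*Proof.* For $\xi\in\{0,1\}^M$ and $0\le t\le1/\delta$, let

$$A_t=\bigcup_{i=0}^{M-1}\Big(\frac{3i}M,\frac{3i+1+t\delta\xi_i}M\Big).$$

Steps $\pm\delta/M$ make this animation regular. Its final volume is one plus the mean of $\xi$, and a test reveals at most one bit. For (a), give every pixel the final set and average the pixel estimates.

It remains to recall the classical bound that $T$ expected queries estimate a mean of bits with worst-case squared error $\Omega(1/T)$ when $M$ is large (see Novak [1988]). Draw the bits independently with bias $1/2\pm\eta$. The two transcript laws have relative entropy $O(T\eta^2)$. For $\eta$ a small multiple of $T^{-1/2}$, Pinsker's inequality rules out distinguishing them with probability $0.8$. For $M\gg T$, an estimator with squared error at most $\eta^2/40$ would do so. □

## 8 CONCLUSION

For regular integrands, a moving visibility edge need not add first-order variance. An adaptive shift reduces it to second order, up to a logarithm, while preserving the contribution weights that GRIS needs for further reuse. ReSTIR can then approach the worst-case limits of black-box integration over both images and animations.

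### 8.1 Future Work

*Practical cost.* Searches take varying time, which may be expensive on GPUs. Our rates also require a step matched to the edge displacement, and the constants can depend on dimension. A poor step affects efficiency but never introduces bias.

*Broader scenes.* We treat scalar integrands. The image rates do not cover silhouettes across which a pixel's entire integrand changes, and the temporal rate does not cover gaps that open or close. Our optimality results concern the worst case over regular integrands; particular scenes may admit faster methods.

## A GEOMETRIC THEOREMS

### A.1 Tame Families, Section 6.1

**Lemma A.1.** *For a tame family, let $\delta=2^{-\ell}$, and take steps along a uniformly random signed coordinate axis, with length a sufficiently large constant times $\delta$. Then pass $\ell$ has average sliver volume $O(\delta)$ and $\mathcal E_\ell=O(\ell^2\delta^2)$.*

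*Proof.* We use the maximum norm and may assume $\delta$ is small. Let $\Lambda\ge1$ be a common Lipschitz constant of the $\phi_j$. By compactness, there are $r,\gamma\in(0,1]$ with the following property. If $\phi_i$ depends on $s$ and $|\phi_i(s,z)|\le r$, then some signed axis $e$ has $\partial_e\phi_i\ge\gamma$ within distance $r$ of $(s,z)$. Take $r$ smaller than the distance from the sets to $\partial\Omega$. Let the step length be $h\ge2\Lambda\delta/\gamma$, with $h=O(\delta)$.

Let $z$ lie in the sliver of merged pixels $s,s'$. Some condition $\phi_i>0$ differs between them, so $|\phi_i(\cdot,z)|\le\Lambda\delta$ at both. By the first tameness condition, such points have volume $O(\delta)$. Put

$$\tau=\min\Big(r,\ \min_{j\ne i}\frac{|\phi_j(s,z)|}{2\Lambda}\Big).$$

Suppose $\tau\ge h$. On the segment $z+te$, $|t|\le\tau$, every $\phi_j$ with $j\ne i$ has one fixed sign for both pixels. Membership there is thus a function of the condition $\phi_i>0$ alone. This function is nonconstant because $z\in D$. For $h\le|t|\le\tau$, the sign of $\phi_i$ equals that of $t$ for both pixels.

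One of the steps $\pm he$ therefore has clearance at least $\lfloor\tau/h\rfloor$. Lemma 5.2 gives $Kp(z)\ge\lfloor\tau/h\rfloor/(2n)$. For every value of $\tau$, the integrand in Equation 3 is consequently $O(\min(1,\delta/\tau))$.

Each $\phi_j$ varies by at most $\Lambda\delta$ across a pixel. For $\beta\ge\Lambda\delta$, tameness thus bounds the pixel-averaged volume of $\{|\phi_i|\le\Lambda\delta,\ |\phi_j|\le\beta\}$ by $O(\delta\beta\ell)$. The range $\tau\le\delta$ and each of the $O(\ell)$ dyadic ranges above it contribute $O(\delta^2\ell)$ to Equation 3. □

### A.2 Polygonal Scenes, Section 6.1

Let $P_1,\dots,P_d$ be rectangles in $\mathbb R^3$, with consecutive ones strictly in front of each other's planes. The pixel coordinate $s$ parametrizes $\mathbf x_1\in P_1$ affinely, and we integrate over $\mathbf x_j\in P_j$ for $j\ge2$. The ordinary shift is then reconnection. Segment $j$ may be blocked by finitely many triangles lying strictly in front of both $P_j$ and $P_{j+1}$.

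**Proposition A.2.** *Suppose no line carrying an edge of a first-segment triangle meets $P_1$. Let the integrand be a positive $C^1$ function $F(\mathbf x_1,\dots,\mathbf x_d)$ times the visibility of all segments. Then the regions under its graphs form a tame family.*

Shared, parallel and coplanar edges are allowed.

*Proof.* For a line $e$ through $\mathbf a,\mathbf b$, put

$$\phi_e(\mathbf x,\mathbf y)=\det(\mathbf a-\mathbf x,\ \mathbf b-\mathbf x,\ \mathbf y-\mathbf x).$$

For segment $j$, take one such function for each distinct line carrying an edge of an occluder or of $P_{j+1}$. Together with $u$ and $F-u$, their signs determine membership. We also use them to resolve edge-grazing ties. Let $\Omega$ be a slightly enlarged box. Only $F-u$ and the first-segment functions depend on $s$.

We repeatedly use one fact: an affine function with maximum modulus $M$ on a segment or rectangle of fixed size has modulus at most $\beta$ on a set of measure $O(\min(1,\beta/M))$.

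For $\mathbf x\in P_j$, the vectors from $\mathbf x$ to $P_{j+1}$ span $\mathbb R^3$. By compactness, the maximum modulus of $\phi_e(\mathbf x,\cdot)$ on $P_{j+1}$ is comparable to $\operatorname{dist}(\mathbf x,e)$. The line $e$ does not lie in the plane of $P_j$, so this distance is $\Omega(|\mathbf x-\mathbf x^*|)$ for some point $\mathbf x^*$ of that plane. Hence

$$\operatorname{area}\{\mathbf y:|\phi_e(\mathbf x,\mathbf y)|\le\beta\}=O\big(\min(1,\beta/|\mathbf x-\mathbf x^*|)\big).\tag{9}$$

In particular, $\{|\phi_e|\le\beta\}$ has total volume $O(\beta)$.

On the first segment, $\operatorname{dist}(\mathbf x_1,e)$ is bounded below. This gives the first tameness condition, which is immediate for $F-u$. It also shows that, for fixed $s$ and small $\alpha$, the condition $|\phi_e|\le\alpha$ confines $\mathbf x_2$ to a strip of width $O(\alpha)$.

We now check the second condition. The functions $u$ and $F-u$ have no common zero. For any other pair involving either, integrating over $u$ first gives $O(\alpha\beta)$. A first-segment function and one from segment three or later use disjoint variables, and also give $O(\alpha\beta)$. For a second-segment function, integrating Equation 9 over the strip gives $O(\alpha\beta\log(1/\beta))$.

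There remain two first-segment lines $e\ne e'$. Choose an endpoint $\mathbf a\notin e'$ of the edge on $e$. The affine function $b(s)=\phi_{e'}(\mathbf x_1,\mathbf a)$ vanishes only on the plane through $\mathbf a$ and $e'$. This is not the plane of $P_1$, so $b\not\equiv0$.

The strip's central line lies in the plane through $\mathbf x_1$ and $e$, at distance bounded below from $\mathbf x_1$. Take a segment of this line, of fixed length, that covers the strip's extent in the domain. Then $\mathbf a-\mathbf x_1$ is a combination, with bounded coefficients, of the vectors from $\mathbf x_1$ to the segment's endpoints. Since $\phi_{e'}(\mathbf x_1,\mathbf y)$ is linear in $\mathbf y-\mathbf x_1$, its maximum modulus on the segment is $\Omega(|b(s)|)$.

Across the strip, $\phi_{e'}$ varies by $O(\alpha)=O(\beta)$. The part of the strip with $|\phi_{e'}|\le\beta$ thus has area $O(\alpha\min(1,\beta/|b(s)|))$. Integrating over $s$ gives $O(\alpha\beta\log(1/\beta))$. □

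## B LOWER BOUNDS FOR ORDINARY SHIFTS

### B.1 Images, Theorem 5(a)

We follow pairs of ancestral lines, as is common for particle filters [Cérou et al. 2011]. Treat each fresh sample as a source node with set $\Omega$ and weight $4$. Order the nodes topologically, sources first.

For a directed path $\gamma$ from a source to a node $u$, let $X_\gamma$ be the source's point. Let $S_\gamma$ equal $S_u$ if the sample at $u$ arrived along $\gamma$, and zero otherwise. Conditioned on all nodes before $u$, the mean of $S_\gamma$ is $\lambda(X_\gamma)S_{\gamma^-}$. Here $\gamma^-$ omits the last node, and $\lambda$ is the MIS weight of the last edge, taken to be zero outside the set of $u$.

For two paths with no common node, apply this identity repeatedly to whichever ends later. We arrive at two independent sources. Hence $S_\gamma\psi(X_\gamma)$ and $S_{\gamma'}$ are uncorrelated for every bounded $\psi$.

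Let $S$ be the estimate at pixel $s$, so $\mathbb ES=1$. Every path to it contains one of the at most $q$ nodes feeding that pixel from outside. For some such node $w$, the paths through $w$ carry expected weight at least $1/q$.

The set of $w$ contains a region $E$, disjoint from $A_s$, of area $\Delta=1/(2\sqrt N)$. Put $H=S_w\mathbf 1_E(X_w)$. Then $\mathbb EH=\Delta$ and $\mathbb EH^2\le Q\Delta$.

Expand $HS$ over pairs of paths. Two realized paths with a common node carry the same point, which cannot lie in both $E$ and $A_s$. Only disjoint pairs contribute, and their expectations factor. Every path contributing to $H$ ends at $w$, so

$$\mathbb E[HS]\le\Delta(1-1/q).$$

Thus $\operatorname{Cov}(H,S)\le-\Delta/q$, and Cauchy–Schwarz gives $\operatorname{Var}S\ge\Delta/(Qq^2)$. □

### B.2 Animations, Theorem 5(b)

For indicator targets, generalized Talbot MIS [Lin et al. 2022, Equation 36 and Section 6.2] has a simple form. On $A_{t-1}\cap A_t$, the fresh and old samples have constant weights $\alpha_t$ and $1-\alpha_t$. On $A_t\setminus A_{t-1}$, the fresh sample has weight one.

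Put $T=1/\delta$ and $P_t=\prod_{r=t+1}^T(1-\alpha_r)$. Then $P_T=1$ and $P_t-P_{t-1}=\alpha_tP_t$.

Let $Y_t$ be the fresh point of frame $t$. Merging and mutation act linearly on conditional mean measures, so

$$\mathbb E[S_T\mid Y_t]=\text{constant}+2w_t(Y_t).$$

Here $w_t(y)$ is the product of the fresh MIS weight, $P_t$, and the probability that a point started at $y$ stays in the moving interval until frame $T$, subject to any mutations.

Suppose $T-t\le T/4$ and $y$ lies in the right half of $A_t$. The point can be lost only after a mutation replaces it. Replaced points have density at most one, so the probability of loss in each frame is at most $\delta$. The survival probability is therefore at least $3/4$.

The $Y_t$ are independent, and $w_t$ is supported on an interval of length one. Orthogonality of the centered conditional expectations gives

$$\operatorname{Var}S_T\ge\sum_t\int w_t^2\ge\frac9{16}\sum_{t\ge3T/4}\Big(\delta P_t^2+\tfrac14(P_t-P_{t-1})^2\Big).$$

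Let $b=\lceil\delta^{-1/2}\rceil\le T/4$. If $P_{T-b}\ge1/2$, the terms $\delta P_t^2$ sum to at least $b\delta/4$. Otherwise, the last $b$ increments sum to at least $1/2$, so their squares sum to at least $1/(4b)$. Both cases give $\operatorname{Var}S_T=\Omega(\sqrt\delta)$. □
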